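# The Exact Value of Unlabeled Data under Exponential Tilt Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a binary classifier is trained on several samples, each a mixture of the same two class distributions. Semi-supervised learning with shifted class proportions is the leading example. We show that such data are worth exactly $n_*$ labeled examples from the target population, in the sense that the ratio of the two minimax excess risks tends to one. The number $n_*$ is the Fisher information, at the decision boundary, of the semi-supervised logistic regression model of Zhang & Tan (2019). It has a closed form and does not depend on the class of predictors, the dimension or the margin condition. The result covers every convex symmetric class of log odds with polynomially growing fat-shattering dimension, leaves the feature distribution unspecified, and extends to unknown class proportions. The proof compares the two minimax risks without computing either.

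## 1 Introduction

How many labels is an unlabeled sample worth? Castelli & Cover (1996) studied this question for mixtures with known components. For discriminative models, which leave the feature distribution unspecified, the usual answer is pessimistic (e.g., Göpfert et al. 2019).

Zhang & Tan (2019) studied a setting in which the answer can be positive: the class proportions of the labeled and unlabeled data may differ. They derived a Fisher consistent objective from an exponential tilt mixture (ETM) model, and showed that it estimates a linear predictor at least as efficiently as logistic regression. Tian et al. (2023) showed that a gain for the logistic coefficients requires the proportions to differ. These results compare the variances of two estimators in a fixed dimension. They leave open how much the best achievable classification error improves, and what happens with nonlinear predictors, the extension that Zhang & Tan proposed for future work.

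We answer both questions with one formula. Take $n_1$ negative, $n_2$ positive and $n_3$ unlabeled examples, and let $\rho$ be the proportion of positives in the unlabeled target population. Put $a_0=n_1/(1-\rho)$ and $a_1=n_2/\rho$. Then these data have asymptotically the same minimax excess risk as

$$
n_*=\frac{2a_0a_1+n_3(a_0+a_1)}{a_0+a_1+2n_3} \tag{1}
$$

labeled examples drawn from the target population. Thus unlabeled data move the effective sample size from the harmonic mean of $a_0$ and $a_1$ to their arithmetic mean.

There are three contributions. (i) We prove this equivalence, with a polynomially small error, for any fixed number of mixture samples and for general nonparametric classes. (ii) We show that it remains attainable when the class proportions are unknown. (iii) We give a method for transferring minimax risks between experiments, which requires neither smoothness nor an explicit optimal procedure. All proofs are in the Supplement.

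## 2 Background: mixture samples and semi-supervised logistic regression

In the target population, let $Q$ be the distribution of the feature $x\in\mathcal X$, and put $\rho=P(y=1)$ and $u(x)=2P(y=1\mid x)-1$. The class distributions are

$$
dG_0=\frac{1-u}{2(1-\rho)}\,dQ,\qquad dG_1=\frac{1+u}{2\rho}\,dQ .
$$

If $dG_1/dG_0=e^{h}$, then $u=\tanh(g/2)$ with log odds $g=h+\log\{\rho/(1-\rho)\}$. We state our assumptions in terms of $u$ or $g$.

The data are $m$ independent samples. Sample $j$ has $n_j$ independent observations from $P_j=(1-\rho_j)G_0+\rho_jG_1$, as in the ETM models of Qin (1999) and Tan (2009). Semi-supervised learning is the case $m=3$ with $(\rho_1,\rho_2,\rho_3)=(0,1,\rho)$. Define $w_j\ge0$ and $s_j\in[-1,1]$ by

$$
w_j(1+s_j)=n_j\rho_j/\rho,\qquad w_j(1-s_j)=n_j(1-\rho_j)/(1-\rho).
$$

Then $n_j\,dP_j=w_j(1+s_ju)\,dQ$. Write

$$
\Lambda=\sum_jw_j,\quad \pi_j=\frac{w_j}{\Lambda},\quad \bar s=\sum_j\pi_js_j,\quad d_j=s_j-\bar s,\quad I=\sum_j\pi_jd_j^2 .
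$$

Zhang & Tan's semi-supervised logistic regression (SLR) model predicts the index $z$ of the sample that a pooled observation came from. In this notation it is

$$
P(z=j\mid x)=\pi_j\,r_j\{u(x)\},\qquad r_j(u)=\frac{1+s_ju}{1+\bar su}=1+\frac{d_ju}{1+\bar su}. \tag{2}
$$

At the decision boundary $u=0$, one observation from (2) has Fisher information $I$ about $u$, and the pooled observations have intensity $\Lambda Q$. An ordinary label has information $1$ there. This suggests the effective sample size

$$
n_*=\Lambda I=\min_{|t|\le1}\sum_jw_j(s_j-t)^2=\frac1\Lambda\sum_{i<j}w_iw_j(s_i-s_j)^2 . \tag{3}
$$

In the semi-supervised case $w=(a_0/2,a_1/2,n_3)$ and $s=(-1,1,0)$, so (3) reduces to (1).

This calculation alone proves little. Away from the boundary the information ratio is different, and in a general class distant points carry information about the boundary. The two experiments also reveal different amounts about $Q$.

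## 3 Theory and methods

### 3.1 Nonparametric model

Let $\mathcal U$ be a class of functions from $\mathcal X$ to $[-1,1]$. Its fat-shattering dimension $\mathrm{fat}(t)$ is the largest $q$ for which there are points $x_i$ and levels $b_i$, $i\le q$, such that every $\sigma\in\{\pm1\}^q$ admits a $u\in\mathcal U$ with $\sigma_i\{u(x_i)-b_i\}\ge t$ for all $i$. We assume:

**(A1)** $\mathrm{fat}(t)\le C_Ft^{-p}$ for $0<t\le1$, where $p>0$.

**(A2)** There are points $x_+,x_-$ with $u(x_\pm)=\pm1$ for all $u\in\mathcal U$.

Assumption (A2) allows the population to contain unambiguous cases. It does not require $Q$ to give them mass, and any class satisfies it after two points are adjoined to $\mathcal X$.

Fix $\alpha\ge0$, $C_0>0$ and $\gamma\in[0,1)$. Let $\mathcal P_\rho$ consist of all pairs $(Q,u)$ with $u\in\mathcal U$, $P(y=1)=\rho$, and

$$
Q(|u|\le t)\le C_0t^\alpha\quad(0<t<1),\qquad \mathrm{var}_Q(u)\ge4\gamma\rho(1-\rho). \tag{4}
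$$

The first condition is the margin condition of Mammen & Tsybakov (1999). The second separates the classes and is needed only for estimating $\rho$. Both are void if $\alpha=\gamma=0$ and $C_0=1$.

A classifier is a function $f:\mathcal X\to[-1,1]$, which predicts $y=1$ with probability $(1+f)/2$. Its excess misclassification risk is

$$
\mathcal E(f)=\tfrac12\int(|u|-uf)\,dQ .
$$

Let $R(n_1,\dots,n_m)$ be the minimax expected excess risk over $\mathcal P_\rho$ from the mixture samples, with all proportions known. Let $R^\circ(n)$ be the same quantity from $\lfloor n\rfloor$ independent labeled pairs from the target population. Put

$$
r=\frac{1+\alpha}{2+\alpha+p},
$$

the rate exponent familiar from Audibert & Tsybakov (2007). As is customary, we suppress questions of measurability.

### 3.2 Equivalence of minimax risks

**Theorem 1.** Assume (A1) and (A2), and fix $m$, $\rho\in(0,1)$ and $B\ge1$. There is $c>0$, depending only on $\alpha$ and continuously on $p$, such that

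$$
\big|R(n_1,\dots,n_m)-R^\circ(n_*)\big|\le n_*^{-c}\big\{R^\circ(n_*)+n_*^{-r}\big\} \tag{5}
$$

whenever $n_*$ is sufficiently large and $\sum_jn_j\le n_*^B$. The bound is uniform over $\rho_1,\dots,\rho_m\in[0,1]$ and over classes with the same constants in (A1).

No convexity is assumed. The ratio of the two risks tends to one for any class with $R^\circ(n)\ge n^{-r-o(1)}$. For convex symmetric classes, this holds at the true growth exponent.

**Proposition 1.** Suppose that, apart from the points $x_\pm$, $\mathcal U=\{\tanh(g/2):g\in\mathcal G\}$, where $\mathcal G$ is convex and $\mathcal G=-\mathcal G$. Suppose that $\mathrm{fat}(t)=t^{-p+o(1)}$ as $t\to0$, with $0<p<\infty$. Then $R^\circ(n)=n^{-r+o(1)}$, and for some $c'>0$,

$$
\frac{R(n_1,\dots,n_m)}{R^\circ(n_*)}=1+O(n_*^{-c'})
$$

as $n_*\to\infty$ with $\sum_jn_j\le n_*^B$.

Examples of $\mathcal G$ include:

- Hölder balls of any smoothness $s>0$ on $[0,1]^D$, with $p=D/s$;
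- additive models with Hölder components, with $p=1/s$;
- balls of functions of bounded variation on an interval, with $p=1$;
- norm-constrained linear predictors on the unit ball of an infinite-dimensional Hilbert space, with $p=2$.

The last example is the model underlying ridge and kernel logistic regression.

### 3.3 Unknown class proportions

Now let $\rho_1=0$, $\rho_2=1$ and $\rho_3=\rho$, and suppose that $\rho_3,\dots,\rho_m$ are unknown.

**Theorem 2.** Assume (A1), (A2) and $\gamma>0$, and fix $m\ge3$, $B\ge1$ and $\rho_0,\chi>0$. There are $c>0$ and a classifier $\hat f$, which does not use $\rho_3,\dots,\rho_m$, with the following property. Suppose that $|\rho_i-\rho_j|\ge\rho_0$ for $i\ne j$, that $n_*$ is sufficiently large, and that

$$
\min_jn_j\ge n_*^{2/(2+\alpha+p)+\chi},\qquad \sum_jn_j\le n_*^B .
$$

Then

$$
\sup_{\mathcal P_\rho}E\,\mathcal E(\hat f)\le R^\circ(n_*)+n_*^{-c}\big\{R^\circ(n_*)+n_*^{-r}\big\}.
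$$

The constant $c$ depends only on $\alpha$, $\chi$ and, continuously, on $p$.

For the classes in Proposition 1, ignorance of the proportions therefore costs nothing to first order. For a complex class, where $p$ is large, the smallest sample need only be a small power of $n_*$.

### 3.4 The value of unlabeled data

The following statements concern the classes in Proposition 1.

**The gain under a shift.** Let $\omega=a_1/a_0$ be the odds ratio between the labeled and target class proportions. By (1), the unlabeled sample multiplies the effective sample size by

$$
\mathsf g=1+\frac{(\omega-1)^2}{4\omega}\cdot\frac{2n_3}{a_0+a_1+2n_3}. \tag{6}
$$

The comparison is with the best supervised method that already knows $\rho$, so the gain is separate from any benefit of estimating $\rho$. For the odds ratio $4$ used in Zhang & Tan's experiments, $\mathsf g$ approaches $25/16$. The gain is visible in the risk: telescoping $R^\circ(n)=n^{-r+o(1)}$ along the powers of a fixed $\mathsf g>1$ gives $\liminf_nR^\circ(\mathsf gn)/R^\circ(n)\le\mathsf g^{-r}$.

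**No gain without a shift.** If $\omega=1$, then $n_*=n_1+n_2$ for every $n_3$. Polynomially many unlabeled examples do not improve even the leading minimax constant.

**Which class to label.** Suppose that $\rho<1/2$ and that $n_\ell$ labeled examples can be divided freely between the classes. Without unlabeled data, the best division gives $n_*=2n_\ell/(\sqrt\rho+\sqrt{1-\rho})^2$. With $n_3\gg n_\ell$, it is best to spend almost the whole budget on the minority class, which gives $n_*\sim n_\ell/(2\rho)$. At $\rho=0.01$ these values are $1.67\,n_\ell$ and $50\,n_\ell$.

**Two unlabeled samples.** Let $\rho=1/2$, and take two unlabeled samples of size $N$, with proportions $1/2$ and $\rho_4\notin\{0,1/2,1\}$. If the labeled samples have size $o(N)$, then $n_*\sim N(2\rho_4-1)^2/2$. By Theorem 2, $N^{2/(2+\alpha+p)+\chi}$ labels per class suffice to realize this value when both proportions are unknown.

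### 3.5 Construction of the classifier

The proof converts an optimal classifier for one sampling design into a nearly optimal classifier for any other design with the same $n_*$.

First, we cover $\mathcal U$ on the pooled observations. Within one cell of the cover, the sign of $u$ is known except at points where $|u|$ is small. On those points we draw $k$ functions from an SLR posterior and threshold their average.

We measure this randomized rule by a soft minimum of its loss, rather than by its mean. The soft minimum is a difference of two log partition functions. A Lindeberg interpolation shows that, up to a small error, these depend on the design only through $n_*$.

Finally, exponential weighting on a small held-out sample turns the soft minimum into an attained risk. It also selects the cell.

## 4 Related work

**ETM models.** Qin (1999), Tan (2009), Zhang & Tan (2019) and Tian et al. (2023) develop likelihood theory for a tilt of fixed dimension. We use their sampling model and the SLR likelihood (2), but compare all procedures by their classification error.

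**Risk rewriting.** Niu et al. (2016) and Sakai et al. (2017) compare risk bounds and variances of unbiased risk estimators built from positive, negative and unlabeled data, with $\rho$ known. Hirose et al. (2026) find the minimum variance among linear estimators of this kind. Our held-out criterion is such an estimator, and (1) is closely related to their variance calculations. What we add is a comparison of minimax risks, with a matching lower bound against every learning method.

**Minimax theory.** Maity et al. (2022) obtain minimax rates under label shift for smooth class densities and labeled classes of comparable size. Chatterji et al. (2022) show that the minority class sets the rate when there are no unlabeled data. Göpfert et al. (2019) study when unlabeled data can change a rate. These results hold up to constant factors, and so cannot detect (6). Cannings et al. (2020) obtain exact regret ratios under label noise for a particular method, the nearest neighbor classifier.

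**Comparison of experiments.** Le Cam equivalence transfers exact constants for generalized linear models under smoothness assumptions (Grama & Nussbaum 1998), but such equivalences can fail at low smoothness (Brown & Zhang 1998). We use instead the Lindeberg method for free energies (Korada & Montanari 2011; Krzakala et al. 2016), applied to several posterior draws tilted by the loss. We combine it with the PAC-Bayes argument of Catoni (2007) and a margin symmetrization in the style of Bartlett (1998). The pilot estimator in Theorem 2 is the usual moment estimator for label shift (Lipton et al. 2018).

## 5 Conclusion

For nonparametric binary classification, the value of a collection of mixture samples is a single number, the boundary information of the SLR model. The result concerns worst-case risk under a correctly specified class satisfying (A2), with polynomially related sample sizes. It does not evaluate $R^\circ$ itself. Our classifier is not computationally efficient, and we make no optimality claim for the penalized SLR estimator. Efficient attainment of $n_*$ and the case of more than two classes are left open here.

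## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D. (1997) Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 615–631.

Anthony, M. & Bartlett, P.L. (1999) *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Audibert, J.-Y. & Tsybakov, A.B. (2007) Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 608–633.

Bartlett, P.L. (1998) The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory*, 44, 525–536.

Brown, L.D. & Zhang, C.-H. (1998) Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 279–287.

Cannings, T.I., Fan, Y. & Samworth, R.J. (2020) Classification with imperfect training labels. *Biometrika*, 107, 311–330.

Castelli, V. & Cover, T.M. (1996) The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory*, 42, 2102–2117.

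Catoni, O. (2007) *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Chatterji, N.S., Haque, S. & Hashimoto, T. (2022) Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. & Urner, R. (2019) When can unlabeled data improve the learning rate? arXiv:1905.11866.

Grama, I. & Nussbaum, M. (1998) Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 167–214.

Hirose, Y., Irobe, H. & Kanamori, T. (2026) Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947.

Korada, S.B. & Montanari, A. (2011) Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57, 2440–2450.

Krzakala, F., Xu, J. & Zdeborová, L. (2016) Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*.

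Lipton, Z.C., Wang, Y.-X. & Smola, A. (2018) Detecting and correcting for label shift with black box predictors. *International Conference on Machine Learning*.

Maity, S., Sun, Y. & Banerjee, M. (2022) Minimax optimal approaches to the label shift problem in non-parametric settings. *Journal of Machine Learning Research*, 23.

Mammen, E. & Tsybakov, A.B. (1999) Smooth discrimination analysis. *Annals of Statistics*, 27, 1808–1829.

Niu, G., du Plessis, M.C., Sakai, T., Ma, Y. & Sugiyama, M. (2016) Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *Advances in Neural Information Processing Systems 29*.

Qin, J. (1999) Empirical likelihood ratio based confidence intervals for mixture proportions. *Annals of Statistics*, 27, 1368–1384.

Sakai, T., du Plessis, M.C., Niu, G. & Sugiyama, M. (2017) Semi-supervised classification based on classification from positive and unlabeled data. *International Conference on Machine Learning*.

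Tan, Z. (2009) A note on profile likelihood for exponential tilt mixture models. *Biometrika*, 96, 229–236.

Tian, Y., Zhang, X. & Tan, Z. (2023) On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

Zhang, X. & Tan, Z. (2019) Semi-supervised logistic learning based on exponential tilt mixture models. arXiv:1906.07882.

---

# Supplementary Material

## I Notation and preliminary facts

Throughout, $n$ is a sufficiently large reference sample size. The letter $C$ denotes constants depending only on the quantities fixed in the statements. They depend on $\rho$ only through a lower bound on $\min(\rho,1-\rho)$. We write $Kg$ for $\int g\,dK$, and set $\mathrm{sgn}\,0=1$.

Choose $0<c_0\le\min\{1/(12+5p),\,p/7\}$ and put

$$
\begin{gathered}
\varepsilon=n^{-1/(2+\alpha+p)},\quad \xi=\varepsilon^{c_0},\quad \beta=\xi^{p/(p+4+4\alpha)},\quad \delta=\varepsilon\beta^{-4/p},\quad \zeta=\varepsilon\xi^5,\\
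k=\lceil\xi^{-2}\rceil,\quad J=\lceil\beta^{-1}\log n\rceil,\quad \lambda=\beta^2n\varepsilon,\quad T=\beta^3\varepsilon^{-p},\quad \eta=\beta\varepsilon^{1+\alpha}.
\end{gathered}
$$

We will tolerate relative errors $O(\beta)$ and additive errors $O(\eta)$, where $\eta=\beta n^{-r}$. Directly from the definitions,

$$
T/\lambda=\xi\delta^{1+\alpha}=\eta. \tag{S1}
$$

Since $\xi\le\beta$ and $\varepsilon\le\delta\le\varepsilon/\xi$, the choice of $c_0$ gives

$$
k\delta\le\beta,\qquad k^2\delta^2\le\zeta\le\xi^2\delta,\qquad n\delta^{1+\alpha}k\zeta\le2T, \tag{S2}
$$

$$
\delta^{-p}\log^2n\le T,\qquad kJ\log n\le T,\qquad k\zeta^{-p}\log^2n\le\beta n\eta. \tag{S3}
$$

Also $J\le n\delta^\alpha$, $\delta J/n\le\eta$ and $1/n\le\eta$. We use four facts.

**(F1) Covering.** Under (A1), on any $N$ points the class $\mathcal U$ has a $t$-cover in the maximum norm whose log cardinality is at most $Ct^{-p}\log^2\{2(N+1)/t\}$, for $0<t<1$ (Alon et al. 1997; Anthony & Bartlett 1999, Theorem 12.8).

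**(F2) Poisson tails.** For a unit-rate Poisson process $\mathsf N$ and $b>0$, each of the events

$$
\{\exists\tau:\mathsf N(\tau)>(1+\beta)\tau+b\},\qquad\{\exists\tau:\mathsf N(\tau)<(1-\beta/2)\tau-b\}
$$

has probability at most $e^{-\beta b}$. This is the maximal inequality for the martingales $\exp\{\pm\beta\mathsf N(\tau)-(e^{\pm\beta}-1)\tau\}$.

**(F3) Mass near the boundary.** Let $M_\rho=\min\{2\rho,\,2(1-\rho),\,4(1-\gamma)\rho(1-\rho)\}$. The constraints on $\rho$ and on the variance read

$$
Q(1+u)=2\rho,\qquad Q(1-u)=2(1-\rho),\qquad Q(1-u^2)\le4(1-\gamma)\rho(1-\rho).
$$

Hence every $(Q,u)\in\mathcal P_\rho$ satisfies $Q(|u|\le t)\le M_\rho/(1-t)$.

Conversely, let $u\in\mathcal U$, and let $\tilde Q$ be a measure on $\{|u|\le t_0\}$, $t_0<1$, with total mass at most $M_\rho/(1+t_0)$ and $\tilde Q(|u|\le t)\le C_0t^\alpha$ for all $t>0$. Add the masses $\rho-\tilde Q(1+u)/2$ at $x_+$ and $1-\rho-\tilde Q(1-u)/2$ at $x_-$. Both are nonnegative, and the resulting distribution belongs to $\mathcal P_\rho$. We call it the *completion* of $\tilde Q$.

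**(F4) Soft minimum.** For a probability measure $K$ and a bounded function $g$, put

$$
\mathrm{sm}_K(g)=-\lambda^{-1}\log Ke^{-\lambda g}.
$$

This is increasing and concave in $g$, and convex in $K$. It commutes with adding constants. Jensen's inequality gives $\mathrm{sm}_K(g)\le Kg$, and $\mathrm{sm}_K(bg)\le b\,\mathrm{sm}_K(g)$ for $b\ge1$.

## II Technical details

### II.1 Poisson designs

A *design* $W=(w_j,s_j)_{j\le m}$ produces independent Poisson processes with intensities $w_j(1+s_ju)\,dQ$. Define $\Lambda,\pi_j,\bar s,d_j,I,r_j$ and $n_*(W)=\Lambda I$ as in Section 2, with primes for a second design $W'$. Since $I\le1$, we have $\Lambda\ge n_*(W)$. Let $R^P_\rho(W)$ be the minimax risk over $\mathcal P_\rho$ under $W$. A Poisson($\tau$) number of labeled target pairs is the design $W^\circ(\tau)$, with $w=(\tau/2,\tau/2)$, $s=(-1,1)$ and $n_*=\tau$.

Fix a constant $C_1\ge1$. A *perturbation* of $W$ multiplies the $j$th intensity by $1+e_j(x)$, where

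$$
|e_j(x)|\le\bar e:=C_1\zeta I\Big/\sum_j\pi_j|d_j| .
$$

Note that $\bar e\le2C_1\zeta$, because $|d_j|\le2$.

**Proposition S1.** Let $n/C_1\le n_*(W)\le C_1n$ and $\Lambda\le C_1n^B$, and let $\hat\rho$ be given. There is a classifier $\hat f$, constructed from $W$ and $\hat\rho$, with the following property. Suppose that $|\rho-\hat\rho|\le\zeta$, and that $W'$ satisfies $0<n_*(W')\le(1+C_1\beta)n_*(W)$ and $\Lambda'\le C_1n^B$. Then, for every $(Q,u)\in\mathcal P_\rho$ and data from any perturbation of $W$,

$$
E\,\mathcal E(\hat f)\le(1+C\beta)R^P_\rho(W')+C\eta .
$$

The proof is in Sections II.5–II.9. We first deduce the main results.

### II.2 Proof of Theorem 1

Take $n=n_*$ and the largest permitted $c_0$. Let $W^\pm$ be the designs corresponding to the sample sizes

$$
n_j^-=\{(1-2\beta)n_j-\sqrt n\}_+,\qquad n_j^+=(1+\beta)n_j+\sqrt n. \tag{S4}
$$

By (F2), except with probability $e^{-\beta\sqrt n/2}$ each, a Poisson($n_j^-$) variable is at most $(1-\beta)n_j$, and a Poisson($n_j^+$) variable is at least $n_j$. Since surplus observations can be discarded and $\mathcal E\le1$,

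$$
R^P_\rho(W^+)-1/n\le R(n_1,\dots,n_m)\le R^P_\rho(W^-)+1/n .
$$

Applying (S4) to the sample size $\lfloor n\rfloor$ gives numbers $n^\pm$ with

$$
R^P_\rho\{W^\circ(n^+)\}-1/n\le R^\circ(n)\le R^P_\rho\{W^\circ(n^-)\}+1/n .
$$

By (3), $n_*$ is a minimum of linear functions of $(n_1,\dots,n_m)$ with coefficients in $[0,C]$. It is therefore increasing, homogeneous and Lipschitz. As $\sqrt n\le\beta n$, all four designs have effective size $n\{1+O(\beta)\}$.

Apply Proposition S1 with $\hat\rho=\rho$ and no perturbation, first to the pair $(W^-,W^\circ(n^+))$ and then to $(W^\circ(n^-),W^+)$. With $R=R(n_1,\dots,n_m)$, this gives

$$
R\le(1+C\beta)R^\circ(n)+C\beta n^{-r},\qquad R^\circ(n)\le(1+C\beta)R+C\beta n^{-r}.
$$

Defining $c$ by $\beta=n^{-2c}$ proves (5). ∎

### II.3 Proof of Proposition 1

Let $q=\mathrm{fat}(t)$ for small $t$, and take $t$-shattered points $x_1,\dots,x_q$, with witnesses $g_\sigma\in\mathcal G$. The map $g\mapsto\tanh(g/2)$ is increasing and $\frac12$-Lipschitz. Hence $\tilde g_\sigma=(g_\sigma-g_{-\sigma})/2\in\mathcal G$ satisfies $\sigma_i\tilde g_\sigma(x_i)\ge2t$. By the separating hyperplane theorem, the convex hull of these $2^q$ vectors contains $[-2t,2t]^q$. Thus $\mathcal U$ realizes every vector in $\{\pm\tanh t\}^q$.

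Give each $x_i$ the mass $w=c_1t^\alpha/q$, where $c_1$ is a small constant, and take the completion in (F3). The masses at $x_\pm$ are bounded away from zero. Changing one sign therefore changes the law of a labeled pair by $O(wt^2)$ in squared Hellinger distance.

Assouad's lemma (Tsybakov 2009, Theorem 2.12) now gives $R^\circ(n)\ge qwt/C$ whenever $nt^{2+\alpha}\le q$. Taking $t=n^{-1/(2+\alpha+p'')}$ with $p''<p$, and letting $p''\uparrow p$, proves $R^\circ(n)\ge n^{-r-o(1)}$.

Assumption (A1) holds with every exponent $p'>p$. As $p'\downarrow p$, the exponent $r(p')$ tends to $r$, while $c(p')$ in Theorem 1 stays bounded away from zero. Dividing (5) by $R^\circ(n_*)$, with $p'$ close to $p$, proves the claim about the ratio.

Finally, the right side of (S7) below can be replaced by the trivial bound $C\delta^{1+\alpha}$ on $\ell$. The remainder of that proof then gives $R^\circ(n)\le C\delta^{1+\alpha}\le C\varepsilon^{(1-c_0)(1+\alpha)}$. Letting $c_0\downarrow0$ and $p'\downarrow p$ gives $R^\circ(n)\le n^{-r+o(1)}$. ∎

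### II.4 Proof of Theorem 2

The proportions are separated, so $|s_i-s_j|\ge1/C$ for $i\ne j$. By the last expression in (3), $n_*$ is within constant factors of the second largest $n_j$. Take the latter as the reference size $n$, and set $c_0=\min\{1/(12+5p),\,p/7,\,\chi/11\}$.

Reserve two subsamples of size $\lfloor\beta n_j/2\rfloor$ from each sample. By (4),

$$
P_2u-P_1u=\mathrm{var}_Q(u)/\{2\rho(1-\rho)\}\ge2\gamma .
$$

Using the first subsamples, choose $\psi\in\mathcal U$ within $\gamma/3$ of maximizing the empirical version of $P_2\psi-P_1\psi$. A class with finite fat-shattering dimension satisfies the uniform law of large numbers with exponentially small failure probability at any fixed accuracy (Alon et al. 1997). Using accuracy $\gamma/6$, we get $P_2\psi-P_1\psi\ge\gamma$ with probability at least $1-1/n$.

For $j\ge3$, estimate

$$
\rho_j=(P_j\psi-P_1\psi)/(P_2\psi-P_1\psi)
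$$

from the second subsamples, and truncate the estimate to $[\rho_0,1-\rho_0]$. Since $\beta\zeta^2\min_jn_j\ge n^{\chi/2}/C$, Hoeffding's inequality gives $\max_j|\hat\rho_j-\rho_j|\le\zeta$ with probability at least $1-C/n$. Condition on this event.

Draw Poisson($n_j^-$) observations from the unused data. As in Section II.2, enough are available except with probability $1/n$. Let $W$ be the design computed from $n_j^-$, the $\hat\rho_j$ and $\hat\rho=\hat\rho_3$. The true intensities are

$$
\frac{n_j^-}2\Big\{\frac{\rho_j}{\rho}(1+u)+\frac{1-\rho_j}{1-\rho}(1-u)\Big\}dQ,
$$

and these are $1+O(\zeta)$ times the intensities of $W$. The $s_j$ of $W$ are also separated, so

$$
\sum_j\pi_j|d_j|\le\sum_{i,j}\pi_i\pi_j|s_i-s_j|\le C\sum_{i,j}\pi_i\pi_j(s_i-s_j)^2=2CI .
$$

The data thus come from a perturbation of $W$, for a suitable $C_1$. By (3), $n_*(W)=n_*\{1+O(\beta)\}$. Apply Proposition S1 with $W'=W^\circ\{(1+\beta)n_*+\sqrt n\}$, whose minimax risk is at most $R^\circ(n_*)+1/n$. The exceptional events add at most $C/n$. ∎

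### II.5 Proof of Proposition S1

Split the data by independent thinning into training and held-out parts, in the ratio $1:\beta$. Rename the training design $W$, so that the held-out design is $(\beta w_j,s_j)$. We still have $n_*(W')\le(1+C\beta)n_*(W)$. We use Lemmas S1–S4, which are proved in Sections II.6–II.9.

For a function $v$, let $f_v=\mathrm{clip}\{v/(\xi\delta)\}$, where clip is projection onto $[-1,1]$. Let $\mathcal U^{(k)}$ be the set of averages of $k$ members of $\mathcal U$.

**Step 1: a problem on finitely many points.** Fix points $x_1,\dots,x_N$, with repetitions allowed. Let $\nu$ put mass $1/\Lambda$ on each, and define

$$
\ell(u,f)=\tfrac12\,\nu(|u|-uf),\qquad M(t)=\min(C_0t^\alpha,M_{\hat\rho}).
$$

Call $u\in\mathcal U$ *admissible* if $\max_i|u(x_i)|\le3\delta$ and

$$
\#\{i:|u(x_i)|\le t\}\le(1+2\beta)\Lambda M(t)+J\qquad(0<t\le3\delta). \tag{S5}
$$

If an admissible function exists, then

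$$
\nu(\mathcal X)=N/\Lambda\le C\delta^\alpha. \tag{S6}
$$

Let $\mathcal V$ be a nonempty set of admissible functions. A parameter is $\theta=(u,e)\in\Theta=\mathcal V\times[-\bar e,\bar e]^{N\times m}$. Given $\theta$, consider two kinds of data, both independent across points.

- The data $z$ have one mark at each $x_i$. It equals $j$ with probability proportional to $\pi_jr_j\{u(x_i)\}(1+e_{ij})$.
- The data $z'$ have a Poisson($\mu$) number of independent marks at each $x_i$, where $\mu=I/I'$. Each equals $j$ with probability $\pi'_jr'_j\{u(x_i)\}$.

Let $\Pi$ be a finitely supported prior on $\Theta$. Put $\Pi_z(\theta)\propto\Pi(\theta)\prod_ir_{z_i}\{u(x_i)\}$, and let $\Pi_{z'}$ be the posterior given $z'$. Let $K^\Pi_z$ be the law of $\bar u=(u_1+\dots+u_k)/k$ for $k$ independent draws from $\Pi_z$, and define $K^\Pi_{z'}$ likewise. With a true parameter $\theta_0\sim\Pi$, set

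$$
\Psi=E\,\mathrm{sm}_{K^\Pi_z}\{v\mapsto\ell(u_0,f_v)\},\qquad \Psi'=E\,\mathrm{sm}_{K^\Pi_{z'}}\{v\mapsto\ell(u_0,f_v)\}.
$$

**Lemma S1.** $\Psi'\le(1+C\beta)R^P_\rho(W')+C\eta$.

**Lemma S2.** $|\Psi-\Psi'|\le C\eta$.

For a kernel $K$ from marks $z$ to $\mathcal U^{(k)}$, let $V(\theta,K)=E_\theta\,\mathrm{sm}_{K_z}\{v\mapsto\ell(u,f_v)\}$. This depends on $\theta$ only through $(u(x_i))_i$ and $e$. It is uniformly continuous in these arguments, uniformly in $K$. We can therefore choose a finite $\Theta_0\subset\Theta$ over which the maximum of $V(\cdot,K)$ is within $1/n$ of its supremum, for every $K$.

Restrict $K$ to averages of $k$ functions appearing in $\Theta_0$. These kernels form a compact convex set, on which $V(\theta,\cdot)$ is continuous and convex. By the minimax theorem,

$$
\min_K\max_{\theta\in\Theta_0}V(\theta,K)=\max_\Pi\min_K\int V(\theta,K)\,d\Pi(\theta)\le\sup_\Pi\Psi .
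$$

Lemmas S1 and S2 show that a minimizing kernel satisfies

$$
\sup_{\theta\in\Theta}V(\theta,K)\le(1+C\beta)R^P_\rho(W')+C\eta. \tag{S7}
$$

The kernel is supported on averages of members of $\mathcal V$, and it was chosen without reference to $W'$ or $\rho$.

**Step 2: localization.** Pool the training points, and mark each with the index of its process. The pooled points $x_i$ form a Poisson process with intensity $\varphi\,dQ$, where

$$
\varphi=\Lambda(1+\bar su)\{1+O(\zeta)\}\ge n/C. \tag{S8}
$$

The inequality holds because $1-|\bar s|\ge(1-\bar s^2)/2\ge I/2$. Given the points, the marks are independent and have the law of $z$ in Step 1.

Choose a $\delta$-cover $v_1,\dots,v_L$ of $\mathcal U$ on the pooled points. By (F1) and (S3), $E\log L\le CT$. Define

$$
\mathcal U_l=\{u\in\mathcal U:\max_i|u(x_i)-v_l(x_i)|\le\delta\},\qquad A_l=\{i:|v_l(x_i)|\le2\delta\}.
$$

Members of $\mathcal U_l$ are bounded by $3\delta$ on $A_l$. At the other points they have the sign of $v_l$ and absolute value greater than $\delta$.

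Apply Step 1 to the points indexed by $A_l$, taking for $\mathcal V$ the admissible members of $\mathcal U_l$. Call the resulting kernel $K^l$, choosing it arbitrarily if $\mathcal V$ is empty. Evaluate these kernels at the observed marks, and put $\bar K=L^{-1}\sum_lK^l$.

For the true $u$ and $t\le3\delta$, (S8) and (F3) bound the expected number of pooled points with $|u|\le t$ by $(1+C\delta)\Lambda M(t)$. As a function of $t$, this number is a time-changed Poisson process. By (F2) with $b=J$, (S5) holds for all $t\le3\delta$ with probability at least $1-1/n$. On this event, which depends only on the points, $u$ is admissible in any cell $\mathcal U_l$ containing it.

**Step 3: from the points to the population.** For the true $u$, let

$$
g_t(v)=\frac{|u|}2\Big[1-\mathrm{clip}\Big\{\frac{v\,\mathrm{sgn}\,u-t}{\xi\delta}\Big\}\Big],
$$

so that $\mathcal E(f_v)=Qg_0(v)$. Let $\hat Q$ put mass $1/\varphi(x_i)$ on each pooled point.

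**Lemma S3.** The variable $Z=\sup_{v\in\mathcal U^{(k)}}\{Qg_0(v)-(1+\beta)\hat Qg_{2\zeta}(v)\}_+$ satisfies $EZ\le C\eta$.

Work on the event in Step 2. Let $u\in\mathcal U_l$, and let $v$ be in the support of $K^l$. Outside $A_l$ we have $v\,\mathrm{sgn}\,u>\delta\ge\xi\delta+2\zeta$, so $g_{2\zeta}(v)=0$. On $A_l$ we have $1/\varphi\le(1+C\delta)/\Lambda$, and $g_{2\zeta}(v)\le g_0(v)+3\xi\delta$ by (S2). With (S1) and (S6), this gives

$$
\mathcal E(f_v)\le(1+C\beta)\,\ell(u,f_v)+C\eta+Z,
$$

where $\ell$ is computed on $A_l$.

Now use $\bar K\ge K^l/L$ and (F4). Average first over the marks, using (S7), and then over the points. The exceptional event contributes at most $1/n$, and $E\log L/\lambda\le C\eta$. Hence

$$
E\,\mathrm{sm}_{\bar K}\{v\mapsto\mathcal E(f_v)\}\le(1+C\beta)R^P_\rho(W')+C\eta. \tag{S9}
$$

**Step 4: exponential weights.**

**Lemma S4.** Given a probability measure $K$ on classifiers, the held-out data yield a classifier $\hat f$ with $E\,\mathcal E(\hat f)\le(1+C\beta)\,\mathrm{sm}_K(\mathcal E)+C\eta$.

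Apply this conditionally on the training data, with $K$ the law of $f_v$ under $\bar K$. Together with (S9), it proves the proposition. ∎

### II.6 Proof of Lemma S1

We show that $z'$, with a little side information, can simulate data from $W'$ under a distribution in $\mathcal P_\rho$.

For admissible $u$, let $E_u$ consist of the $\min(J,N)$ indices with the smallest $|u(x_i)|$. Let $\tilde Q_u$ put the mass

$$
\frac{1-C_2\beta}{\Lambda\{1+\bar s'u(x_i)\}}
$$

on $x_i$ for each $i\notin E_u$. Deleting $E_u$ removes the term $J$ from (S5). Also $\delta\le\beta$ and $M_{\hat\rho}\le(1+C\zeta)M_\rho$. Thus, for a large constant $C_2$, the measure $\tilde Q_u$ satisfies the conditions of (F3) with $t_0=3\delta$. Let $Q_u$ be its completion, so that $(Q_u,u)\in\mathcal P_\rho$.

Under $(Q_u,u)$, the design $W'$ gives each index $i\notin E_u$ a Poisson number of marks with law $\pi'_jr'_j\{u(x_i)\}$. The mean of this number is $(1-C_2\beta)\Lambda'/\Lambda$, which does not depend on $u$. For large $C_2$, the assumption $\Lambda'I'\le(1+C\beta)\Lambda I$ shows that this mean is at most $\mu$.

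Let $\Omega$ consist of $E_{u_0}$ and the $2m$ Poisson counts that $W'$ produces at $x_\pm$ under $(Q_{u_0},u_0)$, drawn independently of $z'$ given $u_0$. Each count has mean at most $2\Lambda'$, and hence entropy at most $1+\log(1+2\Lambda')$. By (S3) and (S6), the entropy of $\Omega$ satisfies

$$
k\,H(\Omega)\le k\{J\log(N+1)+C\log n\}\le CT. \tag{S10}
$$

From $(z',\Omega)$, thinning produces an exact sample from $W'$ under $(Q_{u_0},u_0)$. Apply to it a classifier whose maximum risk is within $1/n$ of $R^P_\rho(W')$. For any $f$, the loss $\ell(u_0,f)$ is at most $1+C\beta$ times the excess risk under $Q_{u_0}$, plus $3\delta J/\Lambda$ from the deleted indices. Therefore the Bayes risk $b$ for the loss $\ell$, given $(z',\Omega)$, satisfies

$$
b\le(1+C\beta)R^P_\rho(W')+C\eta .
$$

Let $\hat u$ be the posterior mean of $u_0$ given $(z',\Omega)$, so that $b=\frac12E\,\nu(|u_0|-|\hat u|)$. Let $\bar u$ be the average of $k$ independent draws from the same posterior. At each $x_i$,

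$$
|\hat u|-\hat uf_{\bar u}\le2|\hat u-\bar u|+\xi\delta,\qquad E|\hat u-\bar u|\le3\delta/\sqrt k\le3\xi\delta .
$$

By (S1) and (S6),

$$
E\,\ell(u_0,f_{\bar u})=b+\tfrac12E\,\nu(|\hat u|-\hat uf_{\bar u})\le b+C\eta .
$$

It remains to remove $\Omega$. Bayes' formula gives $\Pi_{z'}\ge P(\Omega\mid z')\,\Pi_{z',\Omega}$. Taking $k$-fold products and using $\mathrm{sm}_K(g)\le Kg$,

$$
\Psi'\le E\,\ell(u_0,f_{\bar u})+k\,H(\Omega\mid z')/\lambda .
$$

The last term is at most $C\eta$ by (S10) and (S1). ∎

### II.7 Proof of Lemma S2

For $t\in[0,1]$, retain each mark of $z$ independently with probability $t$, and let the marks of $z'$ have Poisson mean $(1-t)\mu$. Let $\mathcal L(\theta)$ be the product of the factors $r_j\{u(x_i)\}$ and $r'_j\{u(x_i)\}$ over all marks present. For a positive function $F$, define

$$
\Phi_F(t)=E\log\sum_{\theta_1,\dots,\theta_k}F(\theta_0,\dots,\theta_k)\prod_{a=1}^k\Pi(\theta_a)\mathcal L(\theta_a).
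$$

With $F=\exp\{-\lambda\ell(u_0,f_{\bar u})\}$, the quantity $(\Phi_1-\Phi_F)/\lambda$ equals $\Psi'$ at $t=0$ and $\Psi$ at $t=1$. By (S1), it suffices to show that $|d\Phi_F/dt|\le CT$ for every $F$.

Let $\Gamma$ be the probability measure on $(\theta_1,\dots,\theta_k)$ proportional to the summand. Let $\Gamma^{-i}$ be the same measure with the mark $z_i$ omitted. Differentiating the Bernoulli and Poisson probabilities gives

$$
\frac{d\Phi_F}{dt}=\sum_{i=1}^NE\big\{\psi_i(\Gamma^{-i})-\mu\,\psi'_i(\Gamma)\big\}, \tag{S11}
$$

where

$$
\psi_i(\Gamma)=\sum_jp_{ij}\log\Gamma\Big[\prod_{a=1}^kr_j\{u_a(x_i)\}\Big].
$$

Here $p_{ij}=P_{\theta_0}(z_i=j)$, and $\psi'_i$ is defined in the same way from the marks of $z'$.

Fix $i$, and write $y_a=u_a(x_i)/\{1+\bar su_a(x_i)\}=u_a(x_i)+O(\delta^2)$. By (2), the product above is $\prod_a(1+d_jy_a)$. Since $|d_j|\le2$ and $k\delta=o(1)$, expanding the product and the logarithm gives

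$$
\log\Gamma\Big[\prod_a(1+d_jy_a)\Big]
=d_j\,\Gamma\Big(\sum_ay_a\Big)+d_j^2\Big[\Gamma\Big(\sum_{a<b}y_ay_b\Big)-\tfrac12\Big\{\Gamma\Big(\sum_ay_a\Big)\Big\}^2\Big]+O(d_j^2k^3\delta^3).
$$

The true probabilities are $p_{ij}=\pi_j(1+d_jy_0)\{1+O(\bar e)\}$. By the definition of $\bar e$,

$$
\sum_jp_{ij}d_j=I\{y_0+O(\zeta)\},\qquad\sum_jp_{ij}d_j^2=I\{1+O(\delta)\}.
$$

Evaluate all functions at $x_i$, put $S=\sum_{a=1}^ku_a$, and define

$$
B_i(\Gamma)=u_0\,\Gamma(S)+\Gamma\Big(\sum_{1\le a<b\le k}u_au_b\Big)-\tfrac12\{\Gamma(S)\}^2 .
$$

This expression does not involve the design. Since $k^3\delta^3\le k\delta\zeta$ by (S2), we have shown that

$$
\psi_i(\Gamma)=I\{B_i(\Gamma)+O(k\delta\zeta)\}
$$

uniformly in $\Gamma$. The same calculation gives $\psi'_i(\Gamma)=I'\{B_i(\Gamma)+O(k\delta\zeta)\}$.

The density of $\Gamma$ with respect to $\Gamma^{-i}$ is $1+O(k\delta)$. Hence $B_i(\Gamma^{-i})=B_i(\Gamma)+O(k^3\delta^3)$. Because $\mu I'=I$, the leading terms in (S11) cancel. By (S6) and (S2),

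$$
|d\Phi_F/dt|\le CNIk\delta\zeta\le Cn\delta^{1+\alpha}k\zeta\le CT .\qquad∎
$$

### II.8 Proof of Lemma S3

Let $\hat Q'$ be an independent copy of $\hat Q$. Since $E\hat Q'=Q$,

$$
EZ\le E\sup_v\{\hat Q'g_0(v)-(1+\beta)\hat Qg_{2\zeta}(v)\}_+ .
$$

Condition on the union of the two Poisson processes. Each point then belongs to either process with probability $1/2$, independently. Averages of $k$ members of a $\zeta$-cover of $\mathcal U$ on the union form a $\zeta$-cover $\mathcal C$ of $\mathcal U^{(k)}$. By (F1), $E\log(1+|\mathcal C|)\le Ck\zeta^{-p}\log^2n$.

If $v'\in\mathcal C$ approximates $v$, then $g_0(v)\le g_\zeta(v')\le g_{2\zeta}(v)$ at every point of the union. The supremum is therefore at most $\max_{v'\in\mathcal C}(\sum_i\sigma_ih_i)_+$. Here $h_i=g_\zeta(v')(x_i)/\varphi(x_i)$, and the $\sigma_i$ independently equal $1$ or $-(1+\beta)$ with equal probability.

By (S8), $0\le h_i\le C/n$. Choose $\tau=\beta n/(4C)$. Using $e^x\le1+x+x^2$ for $x\le1$, and $E\sigma_i^2\le2$, we get

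$$
Ee^{\tau\sigma_ih_i}\le1-\beta\tau h_i/2+2\tau^2h_i^2\le1 .
$$

The conditional expectation of the maximum is thus at most $\tau^{-1}\log(1+|\mathcal C|)$. The last inequality in (S3) completes the proof. ∎

### II.9 Proof of Lemma S4

For a classifier $f$, put $h_f=(\mathrm{sgn}\,u-f)/2$ and $\Delta(f)=Q|h_f|$. Then $|h_f|\le1$ and $\mathcal E(f)=Q(uh_f)=Q(|u||h_f|)$. The margin condition gives

$$
\varepsilon\Delta(f)\le C_0\varepsilon^{1+\alpha}+\mathcal E(f). \tag{S12}
$$

Summing over the held-out points $x$ with marks $j$, define

$$
\hat{\mathcal E}(f)=\frac1{\beta n_*(W)}\sum_{(x,j)}d_j\,h_f(x).
$$

Let $\hat K(df)\propto e^{-\lambda\hat{\mathcal E}(f)}K(df)$ and $\hat f=\int f\,\hat K(df)$. The term $\mathrm{sgn}\,u$ cancels in the normalization, so $\hat f$ is a function of the data.

We have $\sum_jw_jd_j(1+s_ju)=n_*(W)u$. By the definition of $\bar e$, it follows that

$$
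|E\hat{\mathcal E}(f)-\mathcal E(f)|\le C\zeta\Delta(f).
$$

Each summand of $\lambda\hat{\mathcal E}(f)$ is $O(\beta\varepsilon)$. The Laplace functional of a Poisson process and $\sum_jw_jd_j^2=n_*(W)$ therefore give

$$
\log Ee^{-\lambda\hat{\mathcal E}(f)}\le-\lambda E\hat{\mathcal E}(f)+C\lambda\beta\varepsilon\Delta(f).
$$

Since $\zeta\le\beta\varepsilon$, (S12) yields

$$
E\hat{\mathcal E}(f)\le(1+C\beta)\mathcal E(f)+C\eta,\qquad E\exp\big[\lambda\{(1-C\beta)\mathcal E(f)-C\eta-\hat{\mathcal E}(f)\}\big]\le1 .
$$

Apply the variational inequality $\hat Kg\le\mathrm{KL}(\hat K\|K)+\log Ke^g$ to the exponent in the second bound, and take expectations. As $\mathcal E$ is affine in $f$,

$$
(1-C\beta)E\,\mathcal E(\hat f)-C\eta\le E\big\{\hat K\hat{\mathcal E}+\lambda^{-1}\mathrm{KL}(\hat K\|K)\big\}=E\,\mathrm{sm}_K(\hat{\mathcal E}).
$$

By concavity and the other properties in (F4), the right side is at most

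$$
\mathrm{sm}_K(E\hat{\mathcal E})\le(1+C\beta)\,\mathrm{sm}_K(\mathcal E)+C\eta .
$$

Dividing by $1-C\beta$ proves the lemma. ∎
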